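\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\tr}{\mathbf{trace}}

\begin{document}

\title{The Optimal Perspective Relaxation:\\ An elementary proof of the saddle point theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares with an $\ell_0$ penalty has a family of convex relaxations in which the penalty is replaced by minimax concave penalties. Dong, Chen and Linderoth proved that a primal-dual pair of semidefinite programs yields the tightest member of this family together with a minimizer, as a saddle point. We give a short, self-contained proof of their theorem. The penalized objective and both programs are expressed through one family of quadratic functions, which makes the saddle point inequalities immediate once the two programs are known to have the same value. To prove that they do, we write down a dual solution from a primal optimal one and verify it by computing a single derivative. No duality, separation or minimax theorem is used.

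\medskip
\noindent\textbf{Keywords} Sparse regression $\cdot$ perspective relaxation $\cdot$ semidefinite programming $\cdot$ saddle point

\noindent\textbf{Mathematics Subject Classification} 90C22, 90C47, 62J07
\end{abstract}

\section{Introduction}

This note concerns convex relaxations of the variable selection problem
\begin{equation}\label{eq:l0}
\min_{b\in\Rbb^p}\ \ \frac12\|Xb-y\|_2^2+\lambda\|b\|_0, \tag{$L_0$}
\end{equation}
where $X\in\Rbb^{n\times p}$, $y\in\Rbb^n$ and $\lambda>0$ are given, and $\|b\|_0$ counts the nonzero entries of $b$. A \textit{perspective relaxation} \cite{FG,GL} splits a nonnegative diagonal matrix $\diag(\delta)$ off $X^TX$ and convexifies each diagonal term jointly with its penalty. Dong, Chen and Linderoth \cite{DCL} observed that this amounts to replacing the $\ell_0$ term by the minimax concave penalty of Zhang \cite{Zhang}, so that choosing the best $\delta$ is a minimax problem. Their main result \cite[Theorem 4]{DCL} says that, when $X^TX\succ0$, any optimal solutions of a certain semidefinite program and its dual give a saddle point of this problem.

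The proof in \cite{DCL} first obtains a zero duality gap from strict feasibility and the strong duality theorem of conic programming. It then compares both programs with a second-order cone program, whose equivalence to the penalized problem is a separate theorem. Earlier, Zheng, Sun and Li \cite{ZSL} had computed the best diagonal by semidefinite programming for problems with cardinality and threshold constraints. Atamt\"urk and G\'omez \cite{AG} later extended the relaxation to rank-one terms, and Han, G\'omez and Atamt\"urk \cite{HGA} extended it to $2\times2$ blocks by means of semidefinite duality. Recently Hou, Nguyen, Toh and Wang \cite[Theorem 3]{HNTW} identified their relaxation of cardinality-constrained ridge regression with the optimal perspective relaxation, again through strict feasibility and strong duality. The work closest to our construction is that of Dong \cite[Theorem 2 and its proof]{Dong}, who starts from strong duality and computes the multipliers at a rank-one solution of the cardinality-constrained relaxation.

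Our aim is to prove the full theorem without the duality theorem and without the second-order cone program. Section~\ref{sec:env} writes the penalized objective as a maximum of quadratic functions $q_u$. Section~\ref{sec:pair} writes the two semidefinite programs in terms of the same functions. Section~\ref{sec:saddle} contains the main step, an explicit $u$ for which $q_u$ never falls below the semidefinite bound, and deduces the theorem. The theorem includes the existence of a saddle point, which \cite[Theorem 3]{DCL} derives from Rockafellar's minimax theory.

For symmetric matrices we write $\langle A,B\rangle=\tr(AB)$, and $A\succeq B$ when $A-B$ is positive semidefinite. Recall that $\langle A,B\rangle\ge0$ if $A,B\succeq0$. The diagonal matrix with diagonal $\delta$ is $\diag(\delta)$. The index $i$ runs over $1,\dots,p$, and $0/0$ is read as $0$.

\section{Convex Relaxations and a Family of Quadratics}

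For $u\in\Rbb^p$ we define a quadratic function and its Hessian,
\[
q_u(x):=\frac12\|Xx-y\|_2^2+\lambda\sum_i\left(2u_ix_i-u_i^2x_i^2\right),
\qquad
H_u:=X^TX-2\lambda\,\diag(u)^2 .
\]
The $i$-th summand equals $1-(1-u_ix_i)^2$. It vanishes at $x_i=0$ and never exceeds $1$, so $q_u$ underestimates the objective of \eqref{eq:l0}.

\subsection{The Minimax Concave Penalty as an Envelope}\label{sec:env}

For $\delta\in\Rbb^p_+$, the penalized objective of \cite{DCL} is
\[
K(\delta,b):=\frac12\|Xb-y\|_2^2+\sum_i\rho_{\delta_i}(b_i;\lambda),
\qquad
\rho_{\delta_i}(b_i;\lambda):=
\begin{cases}
\sqrt{2\delta_i\lambda}\,|b_i|-\frac12\delta_ib_i^2, & \delta_ib_i^2\le2\lambda,\\
\lambda, & \delta_ib_i^2>2\lambda.
\end{cases}
\]
The admissible parameters form the set $C:=\{\delta\in\Rbb^p_+\mid X^TX\succeq\diag(\delta)\}$, and the two problems of interest are
\begin{equation}\label{eq:mm}
\sup_{\delta\in C}\ \inf_{b\in\Rbb^p}K(\delta,b)
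\qquad\text{and}\qquad
\inf_{b\in\Rbb^p}\ \sup_{\delta\in C}K(\delta,b). \tag{Minimax}
\end{equation}

\begin{proposition}\label{prop:env}
For all $\delta\in\Rbb^p_+$ and $b\in\Rbb^p$,
\[
K(\delta,b)=\max\left\{q_u(b)\ \middle|\ 2\lambda u_i^2\le\delta_i\ \ \forall i\right\}.
\]
\end{proposition}
\begin{proof}
The product $u_ib_i$ ranges over $[-a_i,a_i]$, where $a_i:=|b_i|\sqrt{\delta_i/(2\lambda)}$. Hence the maximum of $\lambda\left(1-(1-u_ib_i)^2\right)$ is $\lambda(2a_i-a_i^2)$ if $a_i\le1$, and $\lambda$ otherwise. This is $\rho_{\delta_i}(b_i;\lambda)$.
\end{proof}

\subsection{The Semidefinite Pair}\label{sec:pair}

The semidefinite relaxation of \cite{DCL} has variables $b,z\in\Rbb^p$ and a symmetric $p\times p$ matrix $B$:
\begin{equation}\label{eq:SDP}
\begin{aligned}
\zeta_{SDP}:=\min_{b,z,B}\ \ & P(b,z,B):=\frac12\langle X^TX,B\rangle-y^TXb+\frac12y^Ty+\lambda\sum_iz_i\\
\text{s.t.}\ \ & B\succeq bb^T,\qquad
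\begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\ \ \forall i.
\end{aligned}\tag{SDP}
\end{equation}
For every $u\in\Rbb^p$ we have
\begin{equation}\label{eq:id}
P(b,z,B)=q_u(b)+\frac12\left\langle H_u,B-bb^T\right\rangle+\lambda\sum_ir_i,
\qquad r_i:=z_i-2u_ib_i+u_i^2B_{ii},
\end{equation}
because the terms containing $u$ cancel. At a feasible point $r_i\ge0$, since $r_i$ is the quadratic form of the $i$-th $2\times2$ block evaluated at $(1,-u_i)$.

The dual program has variables $\epsilon\in\Rbb$ and $\alpha,\delta,t\in\Rbb^p$:
\begin{equation}\label{eq:DSDP}
\begin{aligned}
\max_{\epsilon,\alpha,\delta,t}\ \ & \frac12\left(y^Ty-\epsilon\right)\\
\text{s.t.}\ \ &
\begin{bmatrix}\epsilon&\alpha^T\\ \alpha&X^TX-\diag(\delta)\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\delta_i&t_i\\ t_i&2\lambda\end{bmatrix}\succeq0\ \ \forall i,\qquad
\alpha+X^Ty+t=0.
\end{aligned}\tag{DSDP}
\end{equation}
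Its diagonal blocks show that $\delta\in C$ at every feasible point. Write $d$ for the objective value and substitute $t=-2\lambda u$, so that $\epsilon=y^Ty-2d$ and $\alpha=2\lambda u-X^Ty$. By scaling and continuity, the large matrix is positive semidefinite exactly when its quadratic form is nonnegative at all vectors $(1,x)$. Therefore \eqref{eq:DSDP} is the problem of maximizing $d$ over all $(d,u,\delta)$ such that
\begin{equation}\label{eq:dual}
2\lambda u_i^2\le\delta_i\ \ \forall i,
\qquad
q_u(x)\ge d+\frac12\sum_i\left(\delta_i-2\lambda u_i^2\right)x_i^2\ \ \forall x\in\Rbb^p.
\end{equation}

\subsection{An Explicit Certificate and the Saddle Point}\label{sec:saddle}

We now choose $u$ so that every $r_i$ vanishes at an optimal solution of \eqref{eq:SDP}. This determines $u_i$ unless $B^*_{ii}=0$, and in that case we use $u_i$ to make the $i$-th partial derivative of $q_u$ vanish.

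\begin{proposition}\label{prop:cert}
Let $(b^*,z^*,B^*)$ be optimal for \eqref{eq:SDP}, let $N:=\{i\mid B^*_{ii}=0\}$, and set
\begin{equation}\label{eq:u}
u_i:=\frac{b_i^*}{B^*_{ii}}\quad(i\notin N),
\qquad
u_i:=\frac{\left(X^T(y-Xb^*)\right)_i}{2\lambda}\quad(i\in N).
\end{equation}
Then $q_u(x)\ge\zeta_{SDP}$ for all $x\in\Rbb^p$.
\end{proposition}
\begin{proof}
Put $W:=B^*-b^*(b^*)^T\succeq0$ and $g:=\nabla q_u(b^*)$. For $i\in N$ we have $b_i^*=W_{ii}=0$, and so $g_i=0$ by \eqref{eq:u}. Whenever $B\succeq bb^T$, the least feasible value of $z_i$ is $b_i^2/B_{ii}$, and with this value
\[
r_i=(b_i-u_iB_{ii})^2/B_{ii}.
\]
Since $\lambda>0$, each $z_i^*$ takes this least value. Thus all $r_i$ vanish at the optimum, and \eqref{eq:id} gives
\begin{equation}\label{eq:val}
\zeta_{SDP}=q_u(b^*)+\frac12\langle H_u,W\rangle .
\end{equation}

Fix $x=b^*+v$. Let $h_i:=v_i$ for $i\notin N$ and $h_i:=u_iv_i^2$ for $i\in N$, so that $g^Th=g^Tv$. For $0\le\tau\le1$ consider the feasible point
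\begin{equation}\label{eq:curve}
b:=b^*+\tau h,\qquad B:=bb^T+(1-\tau)W+\tau vv^T,\qquad z_i:=b_i^2/B_{ii}.
\end{equation}
Along this curve every $r_i$ is $O(\tau^2)$ as $\tau\downarrow0$:
\begin{itemize}
\item If $i\notin N$, then $b_i-u_iB_{ii}$ is a polynomial in $\tau$ vanishing at $0$, and $B_{ii}\to B^*_{ii}>0$.
\item If $i\in N$, then $b_i=\tau u_iv_i^2$ and $B_{ii}=b_i^2+\tau v_i^2$, so $r_i=u_i^2b_i^4/B_{ii}\le u_i^2b_i^2$.
\end{itemize}
Hence, by \eqref{eq:id} and \eqref{eq:val},
\begin{align*}
0\le P(b,z,B)-\zeta_{SDP}
&=\tau\left(g^Tv+\frac12v^TH_uv-\frac12\langle H_u,W\rangle\right)+O(\tau^2)\\
&=\tau\left(q_u(x)-\zeta_{SDP}\right)+O(\tau^2),
\end{align*}
where the last step uses $q_u(x)=q_u(b^*)+g^Tv+\frac12v^TH_uv$. Divide by $\tau$ and let $\tau\downarrow0$.
\end{proof}

The theorem of Dong, Chen and Linderoth follows.

\begin{theorem}[Theorems 3 and 4 in \cite{DCL}, for $X^TX\succ0$]\label{thm:main}
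Suppose that $X^TX\succ0$. Then \eqref{eq:SDP} and \eqref{eq:DSDP} attain the same optimal value $\zeta_{SDP}$. For any optimal solution $(b^*,z^*,B^*)$ of \eqref{eq:SDP} and any optimal solution $(\epsilon^*,\alpha^*,\delta^*,t^*)$ of \eqref{eq:DSDP}, we have $\delta^*\in C$ and
\begin{equation}\label{eq:saddle}
K(\delta,b^*)\le\zeta_{SDP}\le K(\delta^*,b)\qquad\forall\,\delta\in C,\ b\in\Rbb^p .
\end{equation}
In particular, $(\delta^*,b^*)$ is a saddle point for \eqref{eq:mm}, and both problems have value $\zeta_{SDP}$.
\end{theorem}
\begin{proof}
For $u=0$, the three terms in \eqref{eq:id} are nonnegative on the feasible set, which is closed and nonempty. Since $X^TX\succ0$ and $\lambda>0$, a bound on $P$ therefore bounds $b$, $B-bb^T$ and $z$. So \eqref{eq:SDP} has an optimal solution. Let $(b^*,z^*,B^*)$ be any one.

Given $\delta\in C$, let $u$ attain the maximum in Proposition~\ref{prop:env} at $b^*$. Then $H_u\succeq X^TX-\diag(\delta)\succeq0$, so \eqref{eq:id} gives
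\begin{equation}\label{eq:upper}
K(\delta,b^*)=q_u(b^*)\le\zeta_{SDP}.
\end{equation}
Given a dual feasible $(d,u,\delta)$, conditions \eqref{eq:dual} and Proposition~\ref{prop:env} give
\begin{equation}\label{eq:lower}
d\le q_u(b)\le K(\delta,b)\qquad\forall\, b\in\Rbb^p .
\end{equation}
Taking $b=b^*$ shows that $d\le\zeta_{SDP}$. By Proposition~\ref{prop:cert}, the value $d=\zeta_{SDP}$ is feasible in \eqref{eq:dual}, with $u$ from \eqref{eq:u} and $\delta_i=2\lambda u_i^2$. So the dual optimum is attained, and every dual optimal solution has $d=\zeta_{SDP}$. Now \eqref{eq:upper} and \eqref{eq:lower} are the two halves of \eqref{eq:saddle}. Putting $(\delta,b)=(\delta^*,b^*)$ in \eqref{eq:saddle} gives $K(\delta^*,b^*)=\zeta_{SDP}$, which proves the last assertion.
\end{proof}

\begin{remark}
The proof shows slightly more than was stated. First, only \eqref{eq:SDP} has to be solved, because $\delta_i=2\lambda u_i^2$, with $u$ from \eqref{eq:u}, is an optimal parameter. Second, the hypothesis $X^TX\succ0$ served only to produce a primal optimal solution. Theorem~\ref{thm:main} therefore holds for every $X$ and $y$ for which \eqref{eq:SDP} attains its minimum.
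\end{remark}

\begin{remark}
The conic form of the perspective relaxation was not needed, but we recall the link \cite[Theorem 1]{DCL} for completeness. That relaxation adds to $\frac12\|Xb-y\|_2^2$ the terms $\frac12\delta_i(s_i-b_i^2)+\lambda z_i$, where $s_iz_i\ge b_i^2$, $s_i\ge0$ and $0\le z_i\le1$. With $a_i$ as in Proposition~\ref{prop:env}, the infimum of the $i$-th term over $(s_i,z_i)$ is
\[
\inf_{0<z_i\le1}\lambda\left(a_i^2/z_i+z_i-a_i^2\right)=\rho_{\delta_i}(b_i;\lambda).
\]
So its value is $\inf_bK(\delta,b)$, and Theorem~\ref{thm:main} says that the largest perspective bound is $\zeta_{SDP}$, attained at $\delta^*$.
\end{remark}

\begin{remark}
Several ingredients have earlier sources. The inequalities $r_i\ge0$ are, up to scaling, the perspective cuts of Frangioni and Gentile \cite{FG}. Proposition~\ref{prop:env} is a variant of the description of the minimax concave penalty as a quadratic envelope of the $\ell_0$ penalty; see Carlsson \cite{Carlsson}. Inequalities \eqref{eq:upper} and \eqref{eq:lower} take the place of the two comparisons with the cone program in \cite{DCL}. Formula \eqref{eq:u} is an analogue, for solutions of any rank, of the multipliers in \cite{Dong}. Reading multipliers off a primal solution is also standard for smooth semidefinite problems \cite{JBAS}.

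The curve \eqref{eq:curve} is suggested by the interpretation of $(b^*,B^*)$ as moments of a random vector \cite[Section 3]{DCL}. If $N$ is empty, the curve agrees to first order with moving probability $\tau$ to the point $x$, the variation familiar from the equivalence theorem of optimal design \cite{KW}. For $i\in N$ the function $b_i^2/B_{ii}$ is not differentiable at the optimum. The choice $h_i=u_iv_i^2$ is what lets the same computation cover these coordinates.
\end{remark}

\section{Conclusions}

The saddle point theorem of \cite{DCL} follows from a scalar maximization, the identity \eqref{eq:id}, and one derivative: along the curve \eqref{eq:curve}, the semidefinite objective changes at the rate $q_u(x)-\zeta_{SDP}$. Primal optimality makes this rate nonnegative for every $x$, and that statement is exactly dual feasibility. The general duality theorem is thus replaced by a formula, which also recovers the best perspective relaxation from a primal solution alone.

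\end{document}
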